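# Second-Order Differentiability of Conic Trace Functions along All Axes Characterizes Euclidean Jordan Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract** The vector-valued functions associated with a circular cone are gradients of trace functions. We define such trace functions for any two proper cones in a finite-dimensional space, given a linear functional positive on both cones and a common interior point, called the axis. We prove that the trace function of $t^2$ is twice differentiable at the origin for all axes in a nonempty open set if and only if the two cones coincide and form the cone of squares of a Euclidean Jordan algebra. In that case every smooth function has a smooth trace function. No self-duality, homogeneity or boundary regularity is assumed. As a consequence, we obtain a converse of Frenkel's integral formula for the quantum relative entropy: his integral, formed over an arbitrary proper cone, is a Bregman divergence exactly when the cone is a cone of squares.

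**Keywords** Circular cone · Symmetric cone · Trace function · Second-order differentiability · Bregman divergence

**Mathematics Subject Classification** 90C25 · 49J52 · 17C20 · 52A20

## 1 Introduction

On a symmetric cone, spectral functions inherit first- and second-order differentiability from the scalar functions that generate them [1,2]. Extending this analysis to nonsymmetric cones is the aim of [3,4], where the lack of a unified framework is identified as the main difficulty. The model case is the circular cone, which has a spectral decomposition [5] and a satisfactory first-order theory [6]. Zhou, Tang and Chen [7] found that the second-order theory is different. Parabolic second-order directional differentiability is inherited at every angle, but the circular cone function of $t^2$ is twice differentiable on the axis only when the angle is $45^\circ$.

This raises the question of which cones have a twice differentiable spectral calculus. The spectral decomposition of a circular cone splits a vector into a positive part in the cone and a negative part in the dual cone, and it does so with the least possible trace. Least-trace splittings make sense for any two proper cones $K,K'$ and any functional positive on both. Together with an axis $e\in\operatorname{int}K\cap\operatorname{int}K'$, they generate a calculus that contains the circular cone functions and the Löwner operators.

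We prove that this calculus is twice differentiable for all axes in a nonempty open set if and only if two conditions hold: $K=K'$, and $K$ is symmetric for some inner product (Theorem 5.2). For a circular cone and its dual, the first condition is the angle condition of [7], and it can be met by changing $K'$. The second condition is intrinsic to $K$, and proving its necessity is the main work.

For positive semidefinite matrices, our trace functions are the $f$-divergences of Hirche and Tomamichel [8], which grew out of Frenkel's formula [9]; see [10–12] for related identities and proofs. Those works derive identities from the matrix structure. We go in the opposite direction and recover the Jordan structure from Frenkel's identity (Theorem 5.3).

Earlier characterizations of symmetric cones assume self-duality and homogeneity [13], a gauge-reversing bijection [14], or spectral and facial axioms [15]. Here the spectral theory has to be derived. The splittings and positive projections of Sect. 4 are modelled on the orthogonal decompositions and compressions of Alfsen and Shultz [15]. The work closest to Theorem 5.3 is that of Harremoës [16], who studied Bregman divergences that decrease under affine self-maps of a convex body and obtained the ball in rank two. We treat one specific divergence, in every rank, and do not use his result.

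## 2 Preliminaries

Let $V$ be a real vector space of dimension $n$, with an auxiliary Euclidean norm $|\cdot|$. Gradients belong to $V^*$, and Hessians map $V$ to $V^*$. A cone is *proper* if it is closed, convex and pointed and has interior points. A *Jordan cone* is the cone of squares of a Euclidean Jordan algebra, or equivalently a cone that is symmetric for some inner product. We use the spectral theorem, the Peirce decomposition and the homogeneity of Jordan cones as presented in [13].

Let $K,K'$ be proper cones such that $\mathcal E:=\operatorname{int}K\cap\operatorname{int}K'$ is nonempty. The elements of $\mathcal E$ are called *axes*. Let $\tau\in V^*$ be positive on $(K\cup K')\setminus\{0\}$, and put $E:=(K')^*\cap(\tau-K^*)$. By conic duality,
$$\psi(x):=\min\{\tau(u): x=u-v,\ u\in K,\ v\in K'\}=\max_{a\in E}\langle a,x\rangle. \tag{1}$$
A minimizing pair $(u,v)$ is called *optimal*. The function $\psi$ is sublinear. It equals $\tau$ exactly on $K$ and vanishes exactly on $-K'$.

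This definition is forced by convexity. Suppose that a map $x\mapsto x_+\in K$ satisfies $x_+-x\in K'$, is the identity on $K$, vanishes on $-K'$, and has subadditive trace $\tau(x_+)$. Then feasibility gives $\tau(x_+)\ge\psi(x)$, and subadditivity gives the reverse inequality.

For $e\in\mathcal E$, let $\mu_{x,e}$ be the second distributional derivative of the convex function $t\mapsto\psi(x-te)$. Thus
$$\psi(x-te)=\int(\lambda-t)_+\,d\mu_{x,e}(\lambda). \tag{2}$$
This positive measure has mass $\tau(e)$ and first moment $\tau(x)$. Its support lies in $[-C|x|,C|x|]$, with $C$ locally uniform in $e$. Moreover,
$$x\in K\iff \operatorname{supp}\mu_{x,e}\subset[0,\infty),\qquad -x\in K'\iff \operatorname{supp}\mu_{x,e}\subset(-\infty,0]. \tag{3}$$
For $\alpha>0$, the measure $\mu_{\alpha x+\beta e,e}$ is the image of $\mu_{x,e}$ under $\lambda\mapsto\alpha\lambda+\beta$. We call this property *covariance*.

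The *trace function* of a continuous $F:\mathbb R\to\mathbb R$ is
$$\Phi_F(x,e):=\int F\,d\mu_{x,e},$$
and we write $T_k:=\Phi_{t^k}$. Put $R_t(y):=\psi(y)-\mathbf 1_{\{t<0\}}\tau(y)$. For $F\in C^2$, Taylor's formula gives
$$\Phi_F(x,e)=F(0)\tau(e)+F'(0)\tau(x)+\int F''(t)R_t(x-te)\,dt. \tag{4}$$
Derivatives of $\Phi_F$ are taken in $x$ unless indicated otherwise.

**Example 2.1** (a) Let $K=\mathcal L_\theta=\{(x_1,x_2):\|x_2\|\le x_1\tan\theta\}$, $K'=K^*$ and $\tau=e=(1,0)$. The spectral decomposition of [5,7] is $x=\lambda_1u^{(1)}+\lambda_2u^{(2)}$, where
$$\lambda_1=x_1-\|x_2\|\cot\theta,\qquad u^{(1)}=\sin^2\theta\,(1,-\bar x_2\cot\theta),$$
$$\lambda_2=x_1+\|x_2\|\tan\theta,\qquad u^{(2)}=\cos^2\theta\,(1,\bar x_2\tan\theta),$$
and $\bar x_2$ is a unit vector with $x_2=\|x_2\|\bar x_2$. In (1), the choice $u=\sum(\lambda_i)_+u^{(i)}$ gives the same value as one of $a=0,u^{(2)},e$. Hence
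$$\Phi_F(x,e)=\sin^2\theta\,F(\lambda_1)+\cos^2\theta\,F(\lambda_2).$$
For $F\in C^1$ and $f=F'$, its gradient is the circular cone function $f^{\mathcal L_\theta}(x)=\sum f(\lambda_i)u^{(i)}$.

(b) Let $K=K'$ be a Jordan cone. By homogeneity, we can choose the Jordan product so that $\tau$ is its trace, and we always do so. Identify $V^*$ with $V$ by the trace form. The positive part $x_+$ and its supporting idempotent give equal values in (1), so $\psi(x)=\operatorname{tr}x_+$. If $e$ is the unit, then $\Phi_F(x,e)=\operatorname{tr}F(x)$, whose gradient is the Löwner operator of $F'$. Every optimal pair is orthogonal, because a maximizer $a$ in (1) satisfies $a\circ u=u$ and $a\circ v=0$.

## 3 Change of Axis

We first show that information at one order for many axes is equivalent to information at all orders for one axis. Identity (5) below is a form of John's equations for integrals over lines [17].

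**Theorem 3.1** *Assume one of the following.*

(i) *For some $k\ge2$, $T_k(\cdot,e)$ is a polynomial for all $e$ in a nonempty open subset of $\mathcal E$.*

(ii) *For some $e\in\mathcal E$, $T_k(\cdot,e)$ is a polynomial for all $k$.*

*Then $K=K'$. Moreover, each $T_k(\cdot,e)$ is a form of degree $k$ whose coefficients are real analytic on $\mathcal E$, and for polynomials $F,G$,*
$$D_e\Phi_F=D_x\Phi_G\quad\text{whenever }G'=F-tF'. \tag{5}$$

*Proof* Use orthonormal coordinates and put $\gamma(x)=\exp(-|x|^2/2)$. For $k\ge2$ and a multi-index $\alpha$, formula (4) gives
$$m_{k,\alpha}(e):=\frac1{k(k-1)}\int T_k(x,e)\,\partial^\alpha\gamma(x)\,dx=\iint t^{k-2}R_t(y)\,\partial^\alpha\gamma(y+te)\,dy\,dt .$$
Where $R_t(y)\ne0$, we have $|t|+|y|\le C|y+te|$, locally uniformly in $e$. The last integrand therefore has Gaussian decay in $(y,t)$, uniformly under small complex perturbations of $e$. Hence $m_{k,\alpha}$ is analytic on $\mathcal E$, and
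$$\partial^\beta m_{k,\alpha}=m_{k+|\beta|,\alpha+\beta}. \tag{6}$$
By completeness of the Hermite polynomials and positive homogeneity, $T_k(\cdot,e)$ is a polynomial if and only if $m_{k,\alpha}(e)=0$ for all $|\alpha|>k$.

Let $|\alpha|>2$. Under (i), all derivatives of $m_{2,\alpha}$ of order $k-2$ vanish on the connected set $\mathcal E$. Thus $m_{2,\alpha}$ is a polynomial. It is also homogeneous of degree $-1$, so it is zero. Under (ii), all derivatives of $m_{2,\alpha}$ vanish at one point, and again it is zero.

By (6), every $T_k(\cdot,e)$ is therefore a form of degree $k$. Its coefficients are linear combinations of the $m_{k,\alpha}(e)$, so they are analytic. Integration by parts in (6) gives
$$D_eT_k=-\tfrac{k-1}{k+1}D_xT_{k+1}.$$
This also holds for $k=0,1$, and (5) follows by linearity.

Finally, $T_k(-x,e)=(-1)^kT_k(x,e)$ for all $k$. Thus $\mu_{-x,e}$ is the reflection of $\mu_{x,e}$, and (3) gives $K=K'$. □

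When these conclusions hold, we say that $(K,\tau)$ has *polynomial traces*. We assume this until the end of the proof of Theorem 5.1. Since $K=K'$, we have $\psi(-x)=\psi(x)-\tau(x)$.

For each axis $e$, define a symmetric map $g_e:V\to V^*$ and a commutative bilinear product by
$$\langle g_ex,x\rangle=T_2(x,e),\qquad g_e(x\circ x)=\tfrac13\nabla T_3(x,e).$$
By (3), $g_e$ is positive definite, and we regard it as an inner product. The trilinear form $\langle g_e(x\circ y),z\rangle$ is symmetric. Covariance shows that $g_ee=\tau$ and that $e$ is the unit of the product.

By (5), $D_eg_e$ is a totally symmetric trilinear form. Hence there is an analytic function $H$ on $\operatorname{int}K$ with $D^2H(e)=g_e$. Induction using (5) gives
$$T_k(x,e)=\frac{(-1)^k}{(k-2)!}D^kH(e)[x,\dots,x],\qquad k\ge2. \tag{7}$$

**Lemma 3.1** *For every $x$ and every axis $e$, the function $\psi$ is differentiable at $x-te$ for almost all $t$. For polynomials $F$,*
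$$\nabla\Phi_F(x,e)=F'(0)\tau+\int F''(t)\big(\nabla\psi(x-te)-\mathbf 1_{\{t<0\}}\tau\big)\,dt. \tag{8}$$

*Proof* By dominated convergence, one-sided directional derivatives pass under the integral in (4). Since $T_2$ is differentiable,
$$\int\big(\psi'(x-te;h)+\psi'(x-te;-h)\big)\,dt=0 .$$
The integrand is nonnegative. Letting $h$ run through a basis proves the first assertion, and (8) follows. □

## 4 Differentiability of the Optimal Decomposition

For $a\in E$, put
$$\bar a:=\tau-a,\qquad K_a:=K\cap\ker\bar a,\qquad V_a:=\operatorname{span}K_a .$$
By (1), a pair $(u,v)$ is optimal if and only if it belongs to $K_a\times K_{\bar a}$ for some $a\in E$. The functionals $a$ with this property then form $\partial\psi(u-v)$. In particular, optimality is preserved when $u$ and $v$ are rescaled independently.

Let $\Gamma$ be the set of optimal pairs with $u+v\in\operatorname{int}K$. Take $(u,v)\in\Gamma$, $a\in\partial\psi(u-v)$ and $e=u+v$. Since $u-te=(1-t)u-tv$, formulas (2) and (8) give
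$$\mu_{u,e}=\tau(v)\delta_0+\tau(u)\delta_1,\qquad \nabla\Phi_F(u,e)=F'(0)\bar a+F'(1)a,\qquad g_eu=a. \tag{9}$$
Thus $a$ is unique. Applying the last identity to $(\alpha u,v)$ and integrating in $\alpha$, we obtain
$$\nabla H(\alpha u+v)=\nabla H(u+v)+(\log\alpha)\,g_{u+v}u,\qquad \alpha>0. \tag{10}$$

We shall need the continuous function $\sigma$ on $[0,1]$ given by
$$\sigma(p)=\frac{2p-1}{\log p-\log(1-p)},\qquad \sigma(0)=\sigma(1)=0,\quad \sigma(\tfrac12)=\tfrac12 .$$

**Theorem 4.1** *Suppose that $(K,\tau)$ has polynomial traces. Then $(u,v)\mapsto u-v$ maps $\Gamma$ bijectively onto an open set $U$. The inverse $(u(x),v(x))$ and the gradient $a(x)=\nabla\psi(x)$ are analytic on $U$. Put $P=Du(x)$, $S=D^2\psi(x)$ and $g=g_{u(x)+v(x)}$. Then:*

(a) *$P$ is $g$-self-adjoint with spectrum in $[0,1]$, and $S=g\,\sigma(P)$;*

(b) *$\ker(I-P)=V_a$, $\ker P=V_{\bar a}$ and $\ker S=V_a\oplus V_{\bar a}$, and these spaces have locally constant dimensions.*

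*Proof* *Step 1: $\Gamma$ is an analytic manifold of dimension $n$.* Fix $(u,v)\in\Gamma$ and write $g_\alpha=g_{\alpha u+v}$. Let $\mathcal T\subset V\times V$ be the common kernel of the differentials of the equations (10). Finitely many scalar components of these equations define an analytic manifold $\mathcal N$, with tangent space $\mathcal T$, that contains $\Gamma$ near $(u,v)$. For $(\dot u,\dot v)\in\mathcal T$, the function $g_\alpha(\alpha\dot u+\dot v)$ is affine in $\log\alpha$.

Suppose that $(h_j,\kappa_jh_j)\in\mathcal T$, with $h_j\ne0$ and distinct $\kappa_j>0$. Then
$$g_\alpha h_j=\frac{\xi_j+\eta_j\log\alpha}{\alpha+\kappa_j}$$
for some $(\xi_j,\eta_j)\neq(0,0)$. These functions of $\alpha$ are linearly independent, so the $h_j$ are too. Consequently, for all but finitely many $\kappa>0$, the map $\pi_\kappa(u',v')=\kappa u'-v'$ is injective on $\mathcal T$. Fix such a $\kappa$, and shrink $\mathcal N$ so that $\pi_\kappa$ embeds it in $V$.

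On the closed set of all optimal pairs, the fibres of $\pi_\kappa$ are nonempty, convex and locally uniformly bounded. The point $(u,v)$ is isolated in its fibre, so it is the whole fibre. Nearby fibres therefore lie near $(u,v)$, hence in $\Gamma\cap\mathcal N$. It follows that $\dim\mathcal N=n$ and that $\Gamma=\mathcal N$ near $(u,v)$.

Call $(u,v)$ *good* if $\kappa=1$ is admissible. Every point of $\Gamma$ has a good rescaling $(\kappa u,v)$. If $(u,v)$ is good, then every $x$ near $u-v$ has a unique optimal pair, which is good and depends analytically on $x$. By (9), $a(x)$ is analytic too.

*Step 2: proof of (a).* At a good pair, differentiation of (10) gives
$$g_\alpha\big((\alpha+1)P-I\big)=g(2P-I)+(\log\alpha)S. \tag{11}$$
Multiply on the left by the transpose of $(\alpha+1)P-I$. The left side becomes symmetric. Since $1$, $\alpha+1$, $\log\alpha$ and $(\alpha+1)\log\alpha$ are linearly independent, $g(2P-I)$ is symmetric. Thus $P$ is $g$-self-adjoint.

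Let $Ph=ph$ with $h\ne0$. If $p\in(0,1)$, then $Sh=\sigma(p)gh$. For $p\neq\frac12$ this follows by taking $\alpha=(1-p)/p$ in (11), and for $p=\frac12$ by dividing by $\log\alpha$ and letting $\alpha\to1$.

If $p\notin(0,1)$, then $(\alpha+1)p-1\ne0$ for all $\alpha>0$. By (11),
$$(2p-1)\langle gh,h\rangle+(\log\alpha)\langle Sh,h\rangle$$
never vanishes. Hence $\langle Sh,h\rangle=0$, and $Sh=0$ because $\psi$ is convex.

Adding elements of $K_a$ to $u$, or of $K_{\bar a}$ to $v$, shows that
$$P=I\text{ on }V_a,\qquad P=0\text{ on }V_{\bar a}. \tag{12}$$
The level set of $a(\cdot)$ through $x$ lies in $K_a-K_{\bar a}$. Wherever $S$ has locally constant rank, the constant rank theorem therefore gives
$$\ker S\subset V_a+V_{\bar a}. \tag{13}$$
At such points, every eigenvalue outside $(0,1)$ is $0$ or $1$, by (12). These points are dense, so the spectrum lies in $[0,1]$ at every good pair. This proves (a) there.

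In particular, $\kappa P+I-P$ is invertible for all $\kappa>0$, so every rescaling of a good pair is good. Hence all pairs in $\Gamma$ are good, which also proves the opening assertions of the theorem.

*Step 3: proof of (b).* Let $d=\dim\ker P(x_0)$, and let $p_1(x),\dots,p_d(x)$ be the $d$ smallest eigenvalues of $P(x)$. Their total spectral projection $\Pi(x)$ is analytic near $x_0$. So are
$$\sum p_j=\operatorname{tr}(P\Pi),\qquad \sum\sigma(p_j)=\operatorname{tr}(g^{-1}S\Pi).$$
The second sum is $O(|x-x_0|)$. Since $\sigma(p)\sim1/\log(1/p)$ as $p\downarrow0$, we get $0\le p_j(x)\le\exp(-c/|x-x_0|)$ for some $c>0$. The first sum is thus analytic and flat at $x_0$, so it vanishes near $x_0$.

The same argument applies to the eigenvalue $1$. Hence $S$ has locally constant rank, and (13) holds everywhere. Now (b) follows from (a), (12) and (13). □

We call $a$ a *splitting* if $a=a(x)$ for some $x\in U$ and $a\neq0,\tau$. Then $\bar a=a(-x)$ is also a splitting, and $K_a,K_{\bar a}$ are nonzero proper faces of $K$. Let $\psi_a$ denote the function (1) formed in $V_a$ with both cones equal to $K_a$.

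**Theorem 4.2** *Suppose that $(K,\tau)$ has polynomial traces, and let $a=a(x)$ be a splitting. Then:*

(a) *$\psi(y-w)=\psi_a(y)$ for all $y\in V_a$ and $w\in K_{\bar a}$;*

(b) *$(K_a,\tau)$ has polynomial traces;*

(c) *the spectral projections of $P(x)$ for the eigenvalues $1$ and $0$ map $K$ into $K$.*

*Proof* Take $u\in\operatorname{ri}K_a$, $v\in\operatorname{ri}K_{\bar a}$ and $e=u+v$. Every such pair lies in $\Gamma$, so $g_{u+v}v=\bar a$. Differentiate this identity repeatedly in $u$ along $y\in V_a$. By (7), for all polynomials $F$,
$$D^2\Phi_F(y,e)v=F''(0)\bar a .$$
Since $y+sv=(y-su)+se$, covariance gives $D^2\Phi_F(y+sv,e)v=F''(s)\bar a$. Therefore
$$\nabla\Phi_F(y+sv,e)-\nabla\Phi_F(y,e)=\Big(\int_0^sF''(t)\,dt\Big)\bar a .$$
By (8) and the density of polynomials,
$$\nabla\psi(y+sv-te)=\nabla\psi(y-te)+\bar a\quad\text{for almost all }t\in(0,s).$$
Let $s\downarrow0$ and use the compactness of $E$. We conclude that
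$$\text{for each }y\in V_a\text{ there is }b\text{ with }b\in\partial\psi(y)\text{ and }b+\bar a\in\partial\psi(y). \tag{14}$$
Both $b$ and $a-b$ lie in $K^*$, so $b$ vanishes on $K_{\bar a}$.

(a) We have $\psi(y)\ge\psi(y-w)\ge\langle b,y\rangle=\psi(y)$. By (14), both members of any optimal pair for $y$ are annihilated by $\bar a$. They thus lie in $K_a$, and $\psi(y)=\psi_a(y)$.

(b) Since $R_t(z)=\psi(-z)$ for $t<0$, part (a) and (4) show that, for $k\ge2$, the $k$th trace function of $K_a$ with axis $u$ is the restriction of $T_k(\cdot,u+v)$ to $V_a$.

(c) Write $z\in K$ as $z=y+z'$, with $y\in V_a$ and $z'\in\operatorname{ran}(I-P(x))$. Choose $b$ as in (14) for $-y$. The nonnegative function $\langle b,v(\cdot)\rangle$ vanishes at $x$, so $b$ annihilates the range of $Dv(x)=P(x)-I$. Hence
$$\psi(-y)=-\langle b,y\rangle=-\langle b,z\rangle\le0,$$
which means that $y\in K$. For the eigenvalue $0$, use $P(-x)=I-P(x)$. □

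## 5 Second-Order Differentiability

**Theorem 5.1** *If $(K,\tau)$ has polynomial traces, then $K$ is a Jordan cone.*

*Proof* We use induction on $n$. For $n\le2$ every proper cone is simplicial, so let $n\ge3$. By Theorem 4.2(b), $K_a$ is a Jordan cone for every splitting $a$. We give $V_a$ a Jordan product with trace $\tau$.

A *frame* is a list $c_1,\dots,c_m\in K$ such that $\tau(c_i)=1$ and $(c_i,e-c_i)\in\Gamma$ for all $i$, where $e=\sum c_i$. By (9), the functionals $b_i=g_ec_i$ satisfy
$$b_i\in E,\qquad \sum b_i=\tau,\qquad \langle b_i,c_j\rangle=\delta_{ij}.$$
In particular $m\le n$. Let $r$ be the greatest length of a frame. We record three facts.

**(F1)** *If $a$ is a splitting, then a Jordan frame of $V_a$ and a Jordan frame of $V_{\bar a}$ together form a frame.* This follows from Theorem 4.2(a) and Example 2.1(b).

**(F2)** *Every maximal proper face of $K$ is $K_a$ for a splitting $a$.* Indeed, choose a nonzero $\bar a\in K^*$ that vanishes on the face. Scale it so that its maximum on the base $K\cap\{\tau=1\}$ is $1$, attained at $v$. If $u$ is in the relative interior of the face, maximality gives $u+v\in\operatorname{int}K$. Hence $(u,v)\in\Gamma$. In particular, $r\ge2$.

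**(F3)** *Take a frame of length $r$ and a nonempty proper subset $\mathcal I$ of the indices. Put $c_{\mathcal I}=\sum_{i\in\mathcal I}c_i$ and $b_{\mathcal I}=\sum_{i\in\mathcal I}b_i$. Then $b_{\mathcal I}$ is a splitting, and $(c_i)_{i\in\mathcal I}$ is a Jordan frame of $V_{\mathcal I}:=V_{b_{\mathcal I}}$.* Indeed, $(c_{\mathcal I},c_{\mathcal I^c})\in\Gamma$ has the functional $b_{\mathcal I}$. By Example 2.1(b), the $c_i$ with $i\in\mathcal I$ are mutually orthogonal in $V_{\mathcal I}$, so this algebra has rank at least $|\mathcal I|$. The same holds for $\mathcal I^c$, and the two ranks add up to at most $r$ by (F1). Thus the rank is $|\mathcal I|$, and each $c_i$ has rank one and trace one.

**Case 1: $r\ge3$.** We first show that every frame of length $r$ satisfies
$$V=\sum_{i<j}V_{\{i,j\}}. \tag{15}$$
Put $x_0=c_1-(c_2+\dots+c_r)$. Let $J(x)$ be the spectral projection of $P(x)$ for the eigenvalue $0$, which is analytic near $x_0$. Operators written without an argument are evaluated at $x_0$, and $\dot J_\xi:=DJ(x_0)\xi$. Theorem 4.1 gives
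$$V=\mathbb Rc_1\oplus X\oplus V_{\{2,\dots,r\}},$$
where $X$ is the sum of the eigenspaces of $P$ with eigenvalues in $(0,1)$.

For $i\ge2$, the functions $\langle b_i,u(\cdot)\rangle$ and $\langle a(\cdot),c_i\rangle$ are nonnegative and vanish at $x_0$. Their Hessians $B_i$ and $C_i$ at $x_0$ are therefore positive semidefinite. Also $b_iP=0$, so $b_iJ=b_i$. Differentiating the identities $J(x)P(x)=0$, $\bar a(x)P(x)=0$ and $S(x)J(x)=0$ gives
$$B_i(\xi,\eta)=-\langle b_i,\dot J_\xi P\eta\rangle,\qquad B(\xi,\eta):=\sum_{i\ge2}B_i(\xi,\eta)=\langle S\xi,P\eta\rangle,$$
$$C_j(\xi,\eta)=-\langle S\eta,\dot J_\xi c_j\rangle .$$
By Theorem 4.1(a), $B$ is an inner product on $X$. Since $B(c_1,c_1)=0$, each $B_i(\cdot,c_1)$ vanishes.

Because $J\dot J_\xi J=0$, there are linear maps $A_j:X\to X$, $j\ge2$, such that
$$\dot J_\xi c_j\in-PA_j\xi+\mathbb Rc_1 .$$
Then $C_j(\xi,\eta)=B(\eta,A_j\xi)$, so $A_j$ is self-adjoint and positive semidefinite for $B$. Differentiating $J(x)v(x)=v(x)$ gives $\sum_jA_j=P^{-1}(I-P)$ on $X$. This operator is invertible, so the ranges of the $A_j$ span $X$.

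Let $i,j\ge2$ be distinct, let $\xi\in X$, and put $J_s=J(x_0+s\xi)$. Theorem 4.2(c) and the identity $JJ_sJ=J-J(J_s-J)^2J$ yield
$$0\le\langle b_i,J_sc_j\rangle=-s^2B_i(\xi,A_j\xi)+o(s^2).$$
Let $\hat B_i$ be the operator on $X$ that represents $B_i$ with respect to $B$. Summing over a $B$-orthonormal basis gives $\operatorname{tr}(\hat B_iA_j)\le0$. Both factors are positive semidefinite, so $\hat B_iA_j=0$.

Now take $\xi\in\operatorname{ran}A_j$, put $\mathcal I=\{1,j\}$, and set $y(s)=u(x_0+s\xi)+c_j-c_{\mathcal I^c}$. By (1),
$$0\le\psi(y(s))-\langle b_{\mathcal I},y(s)\rangle\le\langle b_{\mathcal I^c},u(x_0+s\xi)\rangle=o(s^2).$$
Since $y(0)\in U$ and $\nabla\psi(y(0))=b_{\mathcal I}$, it follows that
$$P\xi=y'(0)\in\ker D^2\psi(y(0))=V_{\mathcal I}\oplus V_{\mathcal I^c}.$$
As $PX=X$, we get $V=\sum_jV_{\{1,j\}}+V_{\{2,\dots,r\}}$. The Peirce decomposition of the last summand proves (15).

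Fix a frame $(c_i^0)$ of length $r$, with sum $e$. Let $Z$ be the set of all $x=\sum\lambda_ic_i$, where $\lambda_i\in\mathbb R$ and $(c_i)$ is any frame of length $r$ with the same sum $e$. For such $x$, formulas (2) and (8) give
$$\mu_{x,e}=\sum\delta_{\lambda_i},\qquad x\circ x=\sum\lambda_i^2c_i. \tag{16}$$
These frames form a compact set, so $Z$ is closed. At points of $Z$ near $z_0=\sum i\,c_i^0$, the $\lambda_i$ are distinct, because their power sums $T_k(x,e)$ are continuous in $x$.

Let $y$ be near $z_0$, and let $x=\sum\lambda_ic_i$ be a point of $Z$ nearest to $y$. Then $y-x$ is orthogonal to the velocity of every smooth curve in $Z$ through $x$. These velocities include the $c_i$. If $w$ is in the off-diagonal Peirce space of the rank-two algebra $V_{\{i,j\}}$, then $(w,-w)$ is the velocity of a curve of Jordan frames through $(c_i,c_j)$. By (F1) and (F3), $(\lambda_i-\lambda_j)w$ is also a velocity in $Z$. Now (15) gives $y=x$. Hence $Z$ has interior points.

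By (16), $c_i\circ c_j=\delta_{ij}c_i$. The polynomial identities
$$x^2\circ x^2=x\circ(x\circ x^2),\qquad T_k(x,e)=\tau(x^k),$$
where $x^{k+1}=x\circ x^k$, therefore hold on $Z$, and hence on $V$. We finish with a classical argument [18]. Let $M_x$ denote multiplication by $x$, which is $g_e$-self-adjoint. Differentiating the first identity gives
$$4M_{x^2}M_x=M_{x^3}+M_xM_{x^2}+2M_x^3 .$$
Subtracting the adjoint equation gives $[M_{x^2},M_x]=0$. Thus $(V,\circ)$ is a Euclidean Jordan algebra. Since $\tau(c)=\langle g_ec,c\rangle>0$ for nonzero idempotents $c$, the second identity shows that the support of $\mu_{x,e}$ is the spectrum of $x$. By (3), $K$ is the cone of squares.

**Case 2: $r=2$.** By (F1) and (F2), all nonzero proper faces of $K$ are rays. The base $K\cap\{\tau=1\}$ is thus strictly convex. We show that it is an ellipsoid.

Let $w$ be the support function of the base. For $\ell\in V^*\setminus\mathbb R\tau$, let $y(\ell)=\nabla w(\ell)$ be the maximizer of $\ell$ on the base. Replacing $\ell$ by $\alpha\ell+\beta\tau$, with $\alpha>0$, does not change $y(\pm\ell)$. We may therefore normalize $\ell$ to have range $[0,1]$ on the base. Then $(y(\ell),y(-\ell))\in\Gamma$, and its functional is $\ell$.

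At $x=y(\ell)-y(-\ell)$, the eigenspaces of $P$ with eigenvalues in $(0,1)$ add up to $X=\ker\ell\cap\ker\tau$. By Theorem 4.1(a), the map
$$X\times\mathbb R^2\to V^*,\qquad(\xi,\alpha,\beta)\mapsto\alpha\,a(x+\xi)+\beta\tau,$$
is a local analytic diffeomorphism at $(0,1,0)$. At its values, $y$ equals $u(x+\xi)/\tau(u(x+\xi))$. Hence $y$ is analytic, and the derivatives of $y(\ell)$ and $y(-\ell)$ in the direction $S\xi$ are $P\xi$ and $(P-I)\xi$.

By compactness, the smallest eigenvalue of $P|_X$ attains a minimum $p_0>0$ as $\ell$ varies. Changing the sign of $\ell$ replaces $P$ by $I-P$, so $p_0\le\frac12$. Put
$$\kappa=\frac{1-p_0}{p_0},\qquad \varphi(\ell)=\kappa w(\ell)-w(-\ell).$$
Then $\nabla\varphi(\ell)=\kappa y(\ell)+y(-\ell)$. For normalized $\ell$, the Hessian of $\varphi$ annihilates $\ell$ and $\tau$, and
$$D^2\varphi(\ell)S\xi=\big((\kappa+1)P-I\big)\xi,\qquad\xi\in X .$$
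Hence $D^2\varphi$ is positive semidefinite on $V^*\setminus\mathbb R\tau$.

It suffices to prove that $\kappa=1$. Indeed, then $P|_X=I/2$ for all $\ell$, so $y(\ell)+y(-\ell)$ is a constant $e$. By (9), the boundary of the base lies on the ellipsoid $\{\tau=1,\ T_2(\cdot,e)=1\}$, and so coincides with it.

Choose a normalized $\ell$ and a nonzero $\xi\in X$ with $P\xi=p_0\xi$, and put $\eta=S\xi$. Then $D^2\varphi(\ell)\eta=0$. The nonnegative function $D^2\varphi(\cdot)[\eta,\eta]$ vanishes at $\ell$, so also $D^3\varphi(\ell)[\eta,\eta,\cdot]=0$. Define
$$c(s)=\kappa y(\ell+s\eta),\qquad e(s)=\nabla\varphi(\ell+s\eta),$$
and put $c=c(0)$, $e=e(0)$, $v=e-c$ and $h=c'(0)=\kappa P\xi\neq0$. We have shown that $e(s)=e+O(s^3)$. The pair $(c(s),e(s)-c(s))$ lies in $\Gamma$, and its functional $a_s=g_{e(s)}c(s)$ lies in $\operatorname{span}\{\tau,\ell,\eta\}$.

From now on, norms, orthogonality and the product refer to the axis $e$, and $g=g_e$. The vectors $c,v,h$ are mutually orthogonal, and they span $W=g^{-1}\operatorname{span}\{\tau,\ell,\eta\}$. The curve $x(s)=g^{-1}a_s$ lies in $W$. For some $\delta,\varepsilon\in V$,
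$$x(s)=c(s)+s^3\delta+O(s^4),\qquad e=e(s)+s^3\varepsilon+O(s^4).$$
Subscripts $c,v,h$ will denote coordinates along the corresponding unit vectors.

For a polynomial $q$, let $\Omega_q=D^2\Phi_F(c,e)$, where $F''=q$. Then
$$\Omega_qc=q(1)gc,\qquad\Omega_qv=q(0)gv,\qquad\Omega_qh=\Big(\int_0^1q\Big)gh. \tag{17}$$
The first two identities follow from (9) and covariance. The third follows by differentiating (9) along $(c(s),e(s))$. In particular, $g^{-1}\Omega_q$ preserves $W^\perp$. By (5), at $(c,e)$ we also have
$$D_eD_x\Phi_F=-\Omega_{tq},\qquad D_e^2\Phi_F=\Omega_{t^2q}.$$

The function $N=\Phi_{t^2(1-t)^2}$ is nonnegative and vanishes at $(c(s),e(s))$. Expanding at that point, with $q=6t^2-6t+1$, gives
$$N(x(s),e)=s^6Q+O(s^7),\qquad Q=\Omega_q[\delta,\delta]-2\Omega_{tq}[\delta,\varepsilon]+\Omega_{t^2q}[\varepsilon,\varepsilon].$$
As a quadratic form in $(\delta,\varepsilon)$, $Q$ is positive semidefinite, so the contribution of $W^\perp$ is nonnegative. Since $\int_0^1q=\int_0^1tq=0$ and $\int_0^1t^2q=\frac1{30}$, formula (17) gives
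$$Q\ge(\delta_c-\varepsilon_c)^2+\delta_v^2+\tfrac1{30}\varepsilon_h^2. \tag{18}$$

Let $\pi$ be the orthogonal projection onto $W$, and put
$$Y(x)=\pi(x\circ x-x)=\pi g^{-1}\nabla\Phi_{t^3/3-t^2/2}(x,e).$$
By (9), $\nabla\Phi_{t^3/3-t^2/2}$ vanishes at $(c(s),e(s))$. Applying (17) to $2t-1$ and $t(2t-1)$, we obtain in coordinates
$$Y(x(s))=s^3\big(\delta_c-\varepsilon_c,\,-\delta_v,\,-\tfrac16\varepsilon_h\big)+O(s^4). \tag{19}$$

On $W$, consider
$$\Delta(x):=N(x,e)-\|Y(x)\|^2=T_4(x,e)-\|\pi(x\circ x)\|^2 .$$
This is a quartic form. By covariance it is invariant under translation by $e$, so it is a form on the plane $W/\mathbb Re$. The vectors $x(0)=c$ and $x'(0)=h$ are independent in this plane, and $\Delta(x(s))=O(s^6)$. A nonzero binary quartic has no zero of multiplicity six, so $\Delta=0$.

By (18) and (19), the coefficient of $s^6$ in $\Delta(x(s))$ is at least $(\frac1{30}-\frac1{36})\varepsilon_h^2$. Therefore $\varepsilon_h=0$.

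Let $W_0=W\cap\ker\tau$, which is the orthogonal complement of $e$ in $W$. Let $\rho$ be a rotation of $W_0$ through a right angle, and let $z(s)$ be the orthogonal projection of $x(s)$ onto $W_0$. Consider the binary cubic $\chi(z)=\langle g(z\circ z),\rho z\rangle$. Since $\rho z(0)$ is parallel to $h$, formula (19) gives
$$\chi(z(s))=\langle gY(x(s)),\rho z(s)\rangle=O(s^4).$$
Hence $\chi=0$. But $3\chi$ is the angular derivative of $T_3(\cdot,e)$ on $W_0$. Thus $T_3(\cdot,e)$ is constant on circles about the origin of $W_0$, and being odd, it vanishes on $W_0$.

Finally, $c-\kappa v\in W_0$, because $\tau(c)=\kappa$ and $\tau(v)=1$. By (9) and covariance,
$$0=T_3(c-\kappa v,e)=\kappa-\kappa^3 .$$
Hence $\kappa=1$. The base is an ellipsoid, and $K$ is linearly isomorphic to a second-order cone. □

We now return to the general setting of Sect. 2.

**Theorem 5.2** *Let $K,K'$ be proper cones with a common interior point, and let $\tau$ be a linear functional positive on $(K\cup K')\setminus\{0\}$. The following are equivalent.*

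(a) *$K=K'$, and $K$ is a Jordan cone.*

(b) *$\Phi_F(\cdot,e)\in C^\infty(V)$ for every $F\in C^\infty(\mathbb R)$ and every axis $e$.*

(c) *$\Phi_{t^2}(\cdot,e)$ is twice differentiable at $0$ for all $e$ in a nonempty open set of axes.*

(d) *There are $k\ge2$, $F\in C^k(\mathbb R)$ and $t_0$ with $F^{(k)}(t_0)\ne0$, such that $\Phi_F(\cdot,e)$ is $k$ times differentiable at $t_0e$ for all $e$ in a nonempty open set of axes.*

(e) *$\Phi_F(\cdot,e)\in C^\infty(V)$ for one axis $e$ and one nonpolynomial $F\in C^\infty(\mathbb R)$.*

*Proof* Assume (a). By Example 2.1(b) and Theorem 3.1(ii), $(K,\tau)$ has polynomial traces. Fix an axis $e$ and a ball in $V$. For $x$ in the ball, the measures $\mu_{x,e}$ are supported in a common interval. On that interval write $F=\sum\beta_jF_j$, where the $F_j$ are the rescaled Chebyshev polynomials. The $\beta_j$ decay faster than any power of $j$.

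Each $\Phi_{F_j}(\cdot,e)$ is a polynomial of degree at most $j$, bounded by $\tau(e)$ on the ball. By Markov's inequality, its derivatives of order $m$ are $O(j^{2m})$ on the concentric ball of half the radius. The series $\sum\beta_j\Phi_{F_j}$ therefore converges there with all derivatives. This proves (b).

Clearly (b) implies (c) and (e), and (c) implies (d).

For $F\in C^k$ and $s\downarrow0$, covariance gives
$$\Phi_F(t_0e+sx,e)=\sum_{j=0}^k\frac{s^j}{j!}F^{(j)}(t_0)T_j(x,e)+o(s^k).$$
If $\Phi_F(\cdot,e)$ is $k$ times differentiable at $t_0e$ and $F^{(k)}(t_0)\ne0$, comparison with Taylor's formula shows that $T_k(\cdot,e)$ is a polynomial. Thus (d) implies hypothesis (i) of Theorem 3.1. Under (e), a suitable $t_0$ exists for every $k$, so hypothesis (ii) holds. In both cases, Theorems 3.1 and 5.1 give (a). □

With $k=3$ and $F=t^3/3$, condition (d) asks for second-order differentiability of the vector-valued function generated by $t^2$. This is the property examined in [7] for the central axis of a circular cone.

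**Theorem 5.3** *Let $K=K'$ be a proper cone and $\tau\in\operatorname{int}K^*$. For $x,e\in\operatorname{int}K$, put*
$$\mathcal D(x\|e)=\int_1^\infty\Big(\frac{\psi(x-te)}t+\frac{\psi(e-tx)}{t^2}\Big)dt .$$
*There is a differentiable function $H$ on $\operatorname{int}K$ with*
$$\mathcal D(x\|e)=H(x)-H(e)-\langle\nabla H(e),x-e\rangle\quad\text{for all }x,e\in\operatorname{int}K$$
*if and only if $K$ is a Jordan cone.*

*Proof* Put $h=x-e$ and $\mu=\mu_{h,e}$, whose support lies in $(-1,\infty)$. By (2) and $\psi(-y)=\psi(y)-\tau(y)$, we have $\psi(\alpha h+\beta e)=\int(\alpha\lambda+\beta)_+\,d\mu$ for all real $\alpha,\beta$. Consequently, for $0\le s\le1$,
$$\mathcal D(x\|e)=\int\big((1+\lambda)\log(1+\lambda)-\lambda\big)d\mu,\qquad T_2(h,e+sh)=\int\frac{\lambda^2}{1+s\lambda}\,d\mu .$$
It follows that
$$\mathcal D(e+h\|e)=\int_0^1(1-s)\,T_2(h,e+sh)\,ds. \tag{20}$$
If $K$ is a Jordan cone, then $(K,\tau)$ has polynomial traces, and (20) is the Taylor remainder of the function $H$ in (7).

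Conversely, suppose that $H$ exists. By (20),
$$\frac{H(e+sh)+H(e-sh)-2H(e)}{s^2}\longrightarrow T_2(h,e)\qquad(s\to0),$$
locally uniformly in $e$. Hence $T_2(h,\cdot)=\partial_h^2H$ as distributions. The right side is quadratic in $h$ and the left side is continuous, so $T_2(\cdot,e)$ is a quadratic form for every $e$. Theorem 5.2 applies. □

For Hermitian matrices, the "if" part is Frenkel's formula [9], in the form given in [8].

**Example 5.1** (a) Let $K=\mathcal L_\theta$ and $K'=\mathcal L_\theta^*$, with $n\ge2$. The conditions of Theorem 5.2 hold exactly when $\theta=45^\circ$. However, for $\tau=e=(1,0)$ we have $T_2(x,e)=\|x\|^2$ at every angle. Thus the open set in Theorem 5.2(c) cannot be replaced by a single axis.

(b) Let $K=K'=\mathcal L_\theta$. Then the conditions hold at every angle. For $\tau=e=(1,0)$,
$$\Phi_F(x,e)=\tfrac12F(x_1-\|x_2\|\cot\theta)+\tfrac12F(x_1+\|x_2\|\cot\theta).$$

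(c) Let $K$ be a proper cone that is not a Jordan cone. Examples are the exponential cone, the $p$-order cones with $p\ne2$ and $n\ge3$, and the nonsimplicial polyhedral cones. For any admissible $K'$ and $\tau$, some analytic function $m_{2,\alpha}$ with $|\alpha|>2$ is not identically zero. Hence $\Phi_{t^2}(\cdot,e)$ fails to be twice differentiable at the origin for almost every axis $e$.

## 6 Conclusions

Least-trace decompositions place circular cone functions and Löwner operators in one calculus, available for every proper cone. Second-order differentiability of its trace functions on an open set of axes forces the two cones to coincide and to come from a Euclidean Jordan algebra. The dependence on the angle found in [7] reflects the first requirement and can be removed by changing the second cone. For a cone that is not linearly isomorphic to a symmetric cone, no choice of second cone or trace functional removes the obstruction.

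Two questions are not settled here. One is whether, for $K=K'$, a finite order of differentiability along a single axis suffices. The other is whether Theorem 5.3 extends to arbitrary monotone Bregman divergences, as studied in [16].

## References

1. Baes, M.: Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras. Linear Algebra Appl. **422**, 664–700 (2007)
2. Sun, D., Sun, J.: Löwner's operator and spectral functions in Euclidean Jordan algebras. Math. Oper. Res. **33**, 421–445 (2008)
3. Miao, X.-H., Lu, Y., Chen, J.-S.: From symmetric cone optimization to nonsymmetric cone optimization: spectral decomposition, nonsmooth analysis, and projections onto nonsymmetric cones. Pac. J. Optim. **14**, 399–419 (2018)
4. Lu, Y., Yang, C.-Y., Chen, J.-S., Qi, H.-D.: The decompositions with respect to two core non-symmetric cones. J. Glob. Optim. **76**, 155–188 (2020)
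5. Zhou, J.C., Chen, J.-S.: Properties of circular cone and spectral factorization associated with circular cone. J. Nonlinear Convex Anal. **14**, 807–816 (2013)
6. Chang, Y.-L., Yang, C.-Y., Chen, J.-S.: Smooth and nonsmooth analyses of vector-valued functions associated with circular cones. Nonlinear Anal. **85**, 160–173 (2013)
7. Zhou, J., Tang, J., Chen, J.-S.: Parabolic second-order directional differentiability in the Hadamard sense of the vector-valued functions associated with circular cones. J. Optim. Theory Appl. **172**, 802–823 (2017)
8. Hirche, C., Tomamichel, M.: Quantum Rényi and $f$-divergences from integral representations. Commun. Math. Phys. **405**, 208 (2024)
9. Frenkel, P.E.: Integral formula for quantum relative entropy implies data processing inequality. Quantum **7**, 1102 (2023)
10. Heinävaara, O.: Tracial joint spectral measures. Invent. Math. **239** (2025)
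11. Cheng, H.-C., Gour, G., Lami, L., Liu, P.-C.: The operator layer cake theorem is equivalent to Frenkel's integral formula. arXiv:2512.04345 (2025)
12. Yoeli, G., Gour, G.: A half-page proof of Frenkel's integral formula. arXiv:2612.06196 (2026)
13. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, Oxford (1994)
14. Walsh, C.: Gauge-reversing maps on cones, and Hilbert and Thompson isometries. Geom. Topol. **22**, 55–104 (2018)
15. Alfsen, E.M., Shultz, F.W.: Geometry of State Spaces of Operator Algebras. Birkhäuser, Boston (2003)
16. Harremoës, P.: Entropy on spin factors. In: Information Geometry and Its Applications. Springer Proc. Math. Stat., vol. 252. Springer, Cham (2018)
17. John, F.: The ultrahyperbolic differential equation with four independent variables. Duke Math. J. **4**, 300–322 (1938)
18. Jordan, P., von Neumann, J., Wigner, E.: On an algebraic generalization of the quantum mechanical formalism. Ann. Math. **35**, 29–64 (1934)
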